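# DECISION–NUISANCE STRUCTURE IS HARD TO DISCOVER BUT CHEAP TO EXPLOIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A planner that is told which part of its uncertainty is nuisance can solve a safe resolution game in time exponential only in the number $k$ of decision coordinates. We ask what is lost if it is never told. Finding a decision–nuisance factorization of a flat table is equivalent to graph isomorphism for $k=2$ and NP-complete for $k=3$. Yet the factorization is not needed. We give a deterministic algorithm that reads only the table and computes an optimal safe plan. Its running time is the number of information states of the best hidden decision game, times a polynomial in the table size. This is at most $2^k$ times a polynomial. Under the Strong Exponential Time Hypothesis, the base 2 is optimal even when the factorization is supplied. With quadratic dependence on the number of information states, the algorithm extends to imperfect-information games whose hidden nuisance evolves. The key step compares rival hidden states relative to a reference run, which removes nuisance without identifying it.

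## 1 INTRODUCTION

Consider $2m$ worlds arranged in $m$ columns and two rows with incompatible policies. One probe reveals the column, and $m$ others test it for equality. No probe says anything about the row, so the agent must abstain. A planner that is shown the grid sees this from one information state. Without the grid, a forward solver builds $2^m-1$ states. A backward solver finds $2^m$ maximal resolvable sets, one for each choice of a world from every column.

Anonymous (2027), hereafter the source paper, formalizes such grids as decision–nuisance factorizations (DNF) of a Safe Dynamic Decision-Region Resolution (SD-DRR) game. Its theorem T3 shows that a declared grid with $k$ rows reduces the game to $k$ worlds. For undeclared tables, its AutoDNF procedure searches for a grid and may give up. The general guarantee that remains, T1, is exponential in the number of distinct worlds.

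**How much is the declaration worth?** If grids were easy to find, it would be worth little. We show that they are hard to find, and that the declaration nevertheless saves at most a polynomial factor over building the declared game's state graph. The reason is that information states can be compressed without compressing worlds.

**Contributions.**

1. **The complexity of discovery.** Deciding whether two rows suffice is graph-isomorphism complete, and deciding whether three suffice is NP-complete (Theorem 1). Weaker lossless compressions of the world set are hard to approximate (Theorem 2).
2. **Planning without discovery.** One algorithm competes with every factorization of its input, and with a larger class of hidden projections (Theorem 3). It also computes the source paper's passive-data quantities (Corollary 1).
3. **An optimal exponent.** Under the Strong Exponential Time Hypothesis (SETH), no solver improves the base in $2^k$, even with a declaration (Theorem 4).

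## 2 The Resolution Graph as a Computational Target

**Tables.** An SD-DRR table $\mathcal I$ lists $n$ worlds $\mathcal H$, physical states $X$, probes $Q$ and positive rational costs $c(x,q)$. World $w$ has acceptable tokens $A_w(x)$ and a set of safe *channels* $(x,q)$. Each safe channel has a nonempty support $\sigma_w(x,q)$ of successor–observation pairs $(x',y)$.

Play starts at $(x_0,\mathcal H)$. The agent chooses a probe that is safe in all surviving worlds. An adversary chooses an outcome that one of them supports, and worlds that do not support it are discarded. The resolution cost $C^*$ is the least worst-case cost of reaching survivors with a common token. We write $|\mathcal I|$ for the input length.

**Factorizations.** A DNF arranges the worlds as pairs $(a,b)$ in a full grid, with tokens and safety depending only on the row $a$. At each channel, the safe worlds share one successor, and observations can be labelled injectively by pairs so that world $(a,b)$ has support $D_a\times N_b$. This is the per-channel condition of the source paper's Appendix C. Let $k(\mathcal I)$ be the least number of rows, with $k=\infty$ if no DNF exists.

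**Hidden-state systems.** The algorithm works in a wider setting. A *system* $G$ has finite sets of states $S$, initial states $S_0$ and events $E$, with transitions $s\xrightarrow{e}s'$ and state labels $\ell(s)$. Each event $e$ belongs to an action $q(e)$. A *run* is a path starting in $S_0$, and its *history* is its word of events. Let $V(h)$ be the set of final states of runs with history $h$.

A polynomial-time rule specifies which actions are *permitted* for each label set $\ell(V)=\{\ell(s):s\in V\}$. A history is *legal* if each of its actions is permitted after the preceding prefix. The *resolution graph* $\mathcal R(G)$ has vertices $V(h)$ for legal $h$, and edges $V(h)\xrightarrow{q(e)}V(he)$ for legal $he$.

A table is the system with states $(x,w)$ and events $(x,q,x',y)$. Such an event leads from $(x,w)$ to $(x',w)$ when the channel is safe in $w$ and $(x',y)\in\sigma_w(x,q)$. The label of $(x,w)$ lists $x$, $A_w(x)$ and the probes safe there. A probe is permitted when it is safe for all survivors and they have no common token. Then $\mathcal R(G)$ is exactly the graph of reachable information states.

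**What must be preserved.** On the vertices of $\mathcal R(G)$ define

$$\beta_0(V)=\ell(V),\qquad \beta_{j+1}(V)=\Big(\ell(V),\ \{(q,\beta_j(V')):V\xrightarrow{q}V'\}\Big).\tag{1}$$

Merging vertices that agree on every $\beta_j$ gives the *bisimulation quotient*. For a table, induction shows that $\beta_j$ determines the optimal cost with at most $j$ probes. The quotient therefore determines $C^*$ and the optimal probes.

## 3 From hard discovery to fast planning

The source paper's route is

$$\text{flat table}\ \longrightarrow\ \text{few decision worlds}\ \longrightarrow\ \text{small resolution graph}.$$

Theorems 1 and 2 show that the first arrow is intractable. Theorem 3 goes directly from the table to the graph.

### 3.1 Three rows make discovery NP-complete

**Theorem 1 (complexity of discovery).** *For tables with singleton supports:*

*(a) Deciding $k(\mathcal I)\le2$ is polynomial-time equivalent to graph isomorphism.*

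*(b) Deciding $k(\mathcal I)\le3$ is NP-complete. With one physical state and three probes, it is NP-hard to distinguish $k=3$ from $k=n$.*

*(c) Deciding $k<n$ remains NP-complete with binary observations.*

*Proof idea.* A row shows the nuisance only through the probes that are safe in it. If each of three rows forbids a different probe, the table displays three two-way marginals of the nuisance. Aligning the columns means finding a joint table with those marginals (App. A.1).

This is the safety pattern that the source paper uses to show that pairwise resolvability is insufficient. By (b), no polynomial-time method guarantees fewer than $n$ rows whenever three suffice, unless P = NP.

### 3.2 Dropping the columns does not make compression easy

Globally aligned columns are more than planning requires. It is enough that each state has, in every row, a *mate* that can reproduce its nuisance observations.

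**Definition (decision projection).** Let $\bar G$ be a system with the same actions and permission rule as $G$. A *decision projection* consists of maps $\pi:S\to\bar S$ and $\pi:E\to\bar E$ preserving labels and actions, and a mate map $\mu:S\times\bar S\to S$ with $\pi\mu(s,t)=t$, such that:

- **(P1)** $\pi(S_0)=\bar S_0$, and for every $s$, the transitions leaving $s$ map onto those leaving $\pi s$.
- **(P2)** $\mu(S_0\times\bar S_0)\subseteq S_0$. If $s\xrightarrow{e}s'$ and $t\xrightarrow{\pi e}t'$, then $\mu(s,t)\xrightarrow{e}\mu(s',t')$.

Every DNF gives a decision projection. The map $\pi$ erases the nuisance components, and $\mu(s,t)$ attaches the column of $s$ to $t$. The same maps work for the product of any system with an evolving distractor that emits its own observations and has a move for every action. The identity, with $\mu(s,t)=t$, is always a decision projection.

The source paper also studies *closure quotients*, which merge worlds with equal tokens and safety and take the union of their supports. Both relaxations are hard to minimize.

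**Theorem 2 (hardness of compressing worlds).** *Fix $0<\varepsilon<1/4$. For tables with one physical state and two always-safe deterministic probes, it is NP-hard to distinguish these cases:*

- *some decision projection has at most $n^\varepsilon$ states, and its fibers form a cost-preserving closure quotient;*
- *every decision projection, and every closure quotient of finite cost, has at least $n^{1/2-\varepsilon}$ states.*

*Proof idea.* The agent must decide whether two vertices of a graph are equal or adjacent. Merging the "equal" worlds of adjacent vertices recreates the source paper's counterexample CE1. Any lossless compression therefore colors the graph (App. A.2).

### 3.3 The decision game can be solved without being found

**Theorem 3 (planning without discovery).** *A deterministic algorithm, given only $G$, outputs the bisimulation quotient of $\mathcal R(G)$ and an automaton from which the class of each legal history can be read.*

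*For every decision projection from $G$ to a system $\bar G$, let $M$ be the number of vertices of $\mathcal R(\bar G)$. The quotient has at most $M$ vertices, and the running time is at most $M^2|G|^{O(1)}$.*

*For an SD-DRR table with arbitrary supports, safety and physical dynamics, the algorithm computes $C^*$ and an optimal plan in time*

$$M\,|\mathcal I|^{O(1)}.$$

*In particular, it takes time at most $2^{k(\mathcal I)}|\mathcal I|^{O(1)}$.*

Here $M$ is the number of states that a forward solver would build if it were handed $\bar G$. The algorithm receives neither $\bar G$ nor $M$, and it is correct on every input.

*Proof idea.* Fix a reference run. A rival state matters only while it can imitate the observations of that run. Relative to the reference, every rival is dominated by the mate in its row: the mate has the same decision behavior and is never eliminated by nuisance. The algorithm cannot recognize mates, but it can compute domination. After dominated rivals are dropped, what remains depends only on the reference state and the surviving rows.

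The adversary may later switch to another reference, so we keep all references and pool their information after each step of (1). Minimization after each step prevents growth from accumulating (Apps. A.3–A.5).

**A small quotient is not enough.** For general systems, $M$ cannot be replaced by the size of the output unless P = PSPACE. Take a nondeterministic automaton and add a rejecting initial state that loops on every letter. Treat letters as always-permitted actions, and label states as accepting or rejecting. The automaton is universal exactly when the quotient is one vertex carrying both labels. A clocked output-polynomial algorithm would thus decide universality, which is PSPACE-complete (Meyer & Stockmeyer, 1972).

### 3.4 A declaration cannot improve the exponent

SETH states that for every $\delta>0$ there is a clause width for which satisfiability on $v$ variables cannot be decided in time $O((2-\delta)^v)$ (Impagliazzo & Paturi, 2001).

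**Theorem 4 (optimal base).** *Assume SETH. For no $\varepsilon>0$ can $C^*<\infty$ be decided in time $(2-\varepsilon)^k|\mathcal I|^{O(1)}$ from a table and a declared $k$-row DNF. This holds with one physical state and all probes safe.*

*Proof idea.* Set-valued observations let the adversary encode an assignment in the surviving set, using slightly more than one world per variable. A common token exists exactly when the assignment falsifies a clause (App. A.6).

## 4 Implementing the solver

The solver maintains a *tracker*, a deterministic automaton that reads runs and has colored nodes. Its main subroutine is *pooling*. Pooling builds a new tracker whose color after a run is the set of old colors of all runs with the same history. This is a subset construction, and Lemma A.2 keeps it small.

**Algorithm.**

1. Color $G$ by its labels and pool. The colors are now $\beta_0$.
2. Recolor each node by its state's label and the set of pairs (action, successor color) on its outgoing edges.
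3. Pool, and use (1) to replace each pooled color by $\beta_{j+1}$. Rename the colors by integers.
4. If the number of colors grew, return to step 2. Otherwise output the colors and the edges between them.

At deployment, the agent keeps the tracker nodes consistent with its history. There are at most $|S|$ of them, and their common color is the current vertex of the quotient.

**Passive evidence.** Suppose the table also lists deterministic passive queries, with responses given as opaque symbols. Let $P_N(B)$ be the probability that $N$ independent queries from a law $\nu$ leave resolution cost above $B$. The source paper's T6 chooses $\nu$ to maximize the worst-world decay rate of this probability.

**Corollary 1 (data requirements without a declaration).** *Suppose some $k$-row DNF also splits each passive response into a row component and a column component. Then $P_N(B)$ can be computed exactly, for every true world and rational $\nu$, in time $2^k$ times a polynomial in $N$ and the input length. The design problem of T6 is a linear program that can be constructed in time $2^k|\mathcal I|^{O(1)}$.*

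## 5 Related work

Games of imperfect information are solved by the subset construction (Reif, 1984) or by antichains of winning sets (Chatterjee et al., 2006). Both produce exponentially many sets on the opening example. Minimal model generation builds a bisimulation quotient directly, given symbolic operations on sets of states (Bouajjani et al., 1990; Lee & Yannakakis, 1992). Theorem 3 bounds the entire computation by the size of a hidden factor. We know of no earlier bound of this kind.

The solver combines established tools. Simulation has been used to prune subset constructions (van Glabbeek & Ploeger, 2008; Abdulla et al., 2010). Comparison of processes relative to an environment is due to Larsen (1987). Iterated subset constructions evaluate knowledge under perfect recall (van der Meyden & Shilov, 1999). Ordinary simulation cannot compare distinguishable columns. The new step is to show that simulation relative to a reference run removes every hidden nuisance factor, and keeps doing so under iteration.

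Direct-product factorization is polynomial for connected nonbipartite graphs (Imrich, 1998) and graph-isomorphism hard for disconnected ones (Calderoni et al., 2020). Theorem 1(b,c) instead draws on the hardness of joining marginal tables (Honeyman et al., 1980; Irving & Jerrum, 1994), which enters through safety. The coloring argument of Theorem 2 is in the tradition of Pfleeger (1973). The block encoding in Theorem 4 is standard in SETH reductions (Lokshtanov et al., 2011).

Work on exogenous noise in reinforcement learning learns to separate the relevant state from distractors (Dietterich et al., 2018; Efroni et al., 2022). There the state is observed or decodable and the model is unknown. Here the model is known and the state is hidden.

## 6 Conclusion

Nuisance structure speeds up safe planning whether or not anyone can exhibit it. Its discovery is NP-hard with three rows, yet an undeclared table can be solved within a polynomial factor of building the declared decision game.

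**Limitations.** The results concern explicit finite models and exact structure. The polynomial factor is not optimized, and we report no experiments. For evolving hidden states, we prove only quadratic dependence on $M$. When all probes are safe and supports are singletons, we leave general DNF discovery between graph isomorphism and NP.

## AI USE STATEMENT

This paper was written by a language model. Its proofs have not been machine-checked.

**Appendix roadmap.** Appendices A.1 and A.2 prove the hardness results. Appendices A.3–A.5 prove Theorem 3 and Corollary 1. Appendix A.6 proves Theorem 4.

## A Proofs

### A.1 Theorem 1: aligning columns

With singleton supports, the observation of a safe world $(a,b)$ is labelled by a pair $(d_a,z_b)$. We use one consequence repeatedly:

$$\text{two rows that share an observation at a channel agree there in every column.}\tag{A.1}$$

A grid and its labellings can be checked in polynomial time, so all three problems are in NP.

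**(a)** Reject if some channel lacks a shared successor. Group the worlds by their tokens and safety. With one group, a single row is a DNF. With three or more groups, $k>2$. With two groups, these must be the rows, and the columns form a bijection between them.

A channel that is safe in at most one row places no constraint on the bijection. For a channel safe in both, there are two cases.

- If the rows share an observation, the bijection must preserve observations, by (A.1).
- Otherwise, it must preserve the relation of having equal observations, in both directions.

These conditions are also sufficient. Take $z_b$ to be the observation in the first row, and take $d_1=d_2$ in the first case and $d_1\ne d_2$ in the second. The question is thus isomorphism of two finite structures with unary and binary relations, which reduces in polynomial time to graph isomorphism (Miller, 1979).

Conversely, take disjoint graphs $\Gamma_1,\Gamma_2$ without isolated vertices. Create a world with token $i$ for each incident vertex–edge pair of $\Gamma_i$. Two always-safe probes return the vertex and the edge. A bijection preserving both equality relations is exactly an incidence-preserving bijection of vertices and edges. Hence $k\le2$ if and only if $\Gamma_1\cong\Gamma_2$.

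**(b)** It is NP-complete to decide whether the edges of a tripartite graph can be partitioned into triangles (Colbourn, 1984). Let the parts be $P_1,P_2,P_3$, and let $F_i$ be the set of edges that avoid $P_i$. We may assume $|F_1|=|F_2|=|F_3|$, since otherwise no partition exists. Add one or more disjoint triangles until this common size is a prime $p$. This preserves the answer and, by Bertrand's postulate, takes polynomial time.

The worlds are the $n=3p$ edges. Worlds in $F_i$ accept only token $i$. Probe $q_i$ is unsafe on $F_i$ and otherwise returns the endpoint in $P_i$.

Each $F_i$ is a union of rows, so the width of any DNF is $1$ or $p$. Width one is always valid, and hence $k\in\{3,n\}$.

A triangle partition gives a DNF of width $p$. Its columns are the triangles, $d_a$ is constant, and $z_b$ at $q_i$ is the triangle's vertex in $P_i$.

Conversely, take a DNF of width $p$. Because of the added triangle, the two rows safe for $q_i$ share an observation. By (A.1), their edges in each column have the same endpoint in $P_i$. This holds for $i=1,2,3$, so every column is a triangle.

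**(c)** Reduce from 3-colorability of a graph without isolated vertices. Give each vertex $u$ a probe $q_u$. For each edge $uv$, create three worlds with a token private to that edge. Only $q_u$ and $q_v$ are safe in them, with observation pairs $(1,0)$, $(0,1)$ and $(0,0)$.

A DNF of width greater than one has these triples as rows. By (A.1), probe $q_u$ returns 1 in the same column in all its safe rows. Assigning this column to $u$ gives a proper 3-coloring. Conversely, given a proper coloring, place the three worlds of $uv$ in the column of $u$, the column of $v$ and the remaining column. Every observation then depends only on the column. □

### A.2 Theorem 2: lossless compression colors a graph

For every $\delta>0$, it is NP-hard to distinguish $v$-vertex graphs of chromatic number at most $v^\delta$ from those of chromatic number at least $v^{1-\delta}$ (Zuckerman, 2007). Take $\delta=\varepsilon/2$, $v$ large and $r=\lfloor v^\delta\rfloor\ge2$. Extend each vertex to a private $r$-clique, and call the resulting graph $\Gamma$.

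The worlds are the ordered pairs $(u,u')$ of equal or adjacent vertices. Two unit-cost probes return the two coordinates. The token says whether $u=u'$. Then $C^*=2$ and $v\le n\le2v^2$.

**Small chromatic number.** Let $\phi$ be a proper $r$-coloring of $\Gamma$. Every closed neighborhood contains all $r$ colors. Let $\bar G$ be the same game on all $r^2$ pairs of colors, and let $\pi$ apply $\phi$ to worlds and observations. This preserves tokens and satisfies (P1).

Define $\mu((u,u'),(i,j))$ as follows. If both colors match, use $(u,u')$. If exactly one matches, keep that vertex and choose the other, with the required color, from its closed neighborhood. If neither matches, use any preimage of $(i,j)$. The mate agrees with $(u,u')$ on every probe whose color matches, which is (P2).

There are $r^2\le n^\varepsilon$ states. In the closure quotient by fibers, two probes identify the fiber and one probe leaves both tokens possible. Its cost is therefore 2.

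**Large chromatic number.** Let $u$ and $u'$ be adjacent. Suppose a decision projection sends $(u,u)$ and $(u',u')$ to the same state $t$. By (P1), $t$ has loops for the images of the events "first coordinate $u$" and "second coordinate $u'$". The world $(u,u')$ has loops for both events. By (P2), so does $\mu((u,u'),t)$, which must then be $(u,u')$. This contradicts preservation of tokens.

If a closure quotient merges $(u,u)$ and $(u',u')$, their class explains both observations of $(u,u')$. It survives forever alongside a class with the other token, so the cost is infinite.

In both settings, the classes of the worlds $(u,u)$ properly color $\Gamma$. Their number is at least $v^{1-\delta}\ge n^{1/2-\varepsilon}$ for large $v$. □

### A.3 Decision projections preserve the resolution graph

In Appendices A.3–A.5, fix any decision projection. It is used only in the analysis. For a history $h$, let $U(h)$ be the set of final states of runs of $\bar G$ with history $\pi h$. Then $U(he)$ is determined by $U(h)$ and $\pi e$.

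**Lemma A.1 (mates survive).** *Let $h$ be the history of some run.*

*(a) $\pi V(h)=U(h)$, and $\mu(s,t)\in V(h)$ for all $s\in V(h)$ and $t\in U(h)$.*

*(b) If $h$ is legal, then $U(h)$ is a vertex of $\mathcal R(\bar G)$, and $\beta_j(V(h))=\beta_j(U(h))$ for all $j$.*

*Proof.* By (P1), runs project to runs, so $\pi V(h)\subseteq U(h)$. Take a run ending at $s$ with history $h$, and a run of $\bar G$ ending at $t$ with history $\pi h$. By (P2), applying $\mu$ step by step gives a run with history $h$ that ends at $\mu(s,t)$. This state projects to $t$, which proves (a).

It follows that $V(h)$ and $U(h)$ have the same label set and permit the same actions. Legal histories therefore project to legal histories, and edges project to edges.

Conversely, an edge leaving $U(h)$ comes from a transition leaving some $t\in U(h)$. Choose $s\in V(h)$ with $\pi s=t$, and lift the transition by (P1). This gives an edge leaving $V(h)$ with the required image. Induction in (1) completes the proof. □

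The lifting argument also shows that every vertex of $\mathcal R(\bar G)$ is the image of a subset of $S$. Thus $\log_2M\le|S|$, and dictionary operations cost only a polynomial factor.

### A.4 Pooling does not accumulate nuisance

Let $L$ be either the set of all histories of runs or the set of legal histories. A *tracker* $T$ for $L$ is a deterministic partial automaton that reads the initial state of a run and then its transitions. It is defined on exactly the runs whose history lies in $L$. Each node is reached by such a run, records the run's final state, and has a color $\kappa$.

Write $u\xrightarrow{e}u'$ if a transition with event $e$ takes node $u$ to $u'$. Let $T(h)$ be the set of nodes reached by runs with history $h$, and let $W^e$ be the set of $e$-successors of a node set $W$. The definition gives

$$u\in T(h),\ u\xrightarrow{e}u'\quad\Longrightarrow\quad he\in L\ \text{ and }\ T(he)=T(h)^e.\tag{A.2}$$

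Call $T$ *reduced* if, for runs with history $h\in L$ and final state $s$:

- the node reached depends only on $(s,U(h))$, and is written $\langle s,U(h)\rangle$;
- its color depends only on $(\pi s,U(h))$.

In particular, $|T(h)|\le|S|$. The reachable part of $G$, colored by $\ell$, is a reduced tracker for all histories.

**Lemma A.2 (pooling).** *Let $T$ be either $G$ colored by $\ell$, or a reduced tracker for legal histories in which each node's color determines its state's label. Suppose colors have polynomial length. In time $M|G|^{O(1)}$, without access to the projection, one can construct a reduced tracker for legal histories whose color after history $h$ is $\kappa(T(h))$.*

*Proof.* **Step 1: domination relative to a reference.** Let $v\preceq_u v'$ be the largest ternary relation on nodes such that $v\preceq_u v'$ implies:

- $\kappa(v)=\kappa(v')$;
- whenever $u\xrightarrow{e}u_1$ and $v\xrightarrow{e}v_1$, there is an edge $v'\xrightarrow{e}v_1'$ with $v_1\preceq_{u_1}v_1'$.

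The identity relations satisfy these conditions, and so do the compositions of each $\preceq_u$ with itself. Each $\preceq_u$ is therefore a preorder.

Call a triple *synchronous* if its three nodes lie in one set $T(h)$. There are at most $|S|^3$ such triples when $T=G$, and at most $|S|^3M$ otherwise, by reducedness. A search from the initial triples along common events lists them all.

The condition at a synchronous triple refers only to synchronous triples, and to polynomially many of them. We can therefore compute $\preceq$ on these triples by repeatedly deleting violations. Keeping a counter of the remaining responses to each move gives total time $M|G|^{O(1)}$.

**Step 2: mates dominate.** We claim that for $h\in L$, $U=U(h)$ and $s,r\in V(h)$,

$$\langle r,U\rangle\ \preceq_{\langle s,U\rangle}\ \langle\mu(s,\pi r),U\rangle.\tag{A.3}$$

The right-hand node lies in $T(h)$ by Lemma A.1(a). It suffices to show that the triples in (A.3) together satisfy the two conditions of Step 1.

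The colors agree, because $r$ and $\mu(s,\pi r)$ have the same projection. Suppose the reference and the rival move along transitions $s\xrightarrow{e}s'$ and $r\xrightarrow{e}r'$. By (P1), $\pi r\xrightarrow{\pi e}\pi r'$. By (P2),

$$\mu(s,\pi r)\xrightarrow{e}\mu(s',\pi r').$$

By (A.2), $he\in L$, so the tracker follows this transition too. The resulting triple is the instance of (A.3) for $he$, $s'$ and $r'$. This proves the claim.

**Step 3: few keys.** For each $u$, let $\approx_u$ be the equivalence relation generated by the pairs $v,v'$ for which $(u,v,v')$ is synchronous and $v\preceq_u v'\preceq_u v$. It is computed from Step 1 by taking connected components. By transitivity, equivalent nodes dominate each other.

For legal $h$ and $u\in T(h)$, the *key* of $(u,T(h))$ consists of $u$ and the set of $\approx_u$-classes of the $\preceq_u$-maximal elements of $T(h)$. Computing it requires only synchronous comparisons.

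Let $U=U(h)$ and $u=\langle s,U\rangle$, and consider the set of mates

$$Z=\{\langle\mu(s,t),U\rangle:t\in U\}\subseteq T(h).$$

By (A.3), every element of $T(h)$ is dominated by an element of $Z$. Hence each maximal element of $T(h)$ is $\approx_u$-equivalent to a maximal element of $Z$, and each maximal element of $Z$ is maximal in $T(h)$. The key is therefore determined by $u$ and $Z$, and so by $(s,U)$. There are at most $|S|M$ keys.

**Step 4: the subset construction.** Call pairs $(u,W)$ and $(u,W')$ *interchangeable* if each element of either set is $\preceq_u$-dominated by an element of the other. This is an equivalence relation, and pairs with equal keys are interchangeable. By Step 1, interchangeable pairs satisfy $\kappa(W)=\kappa(W')$. For each edge $u\xrightarrow{e}u_1$, their successors $(u_1,W^e)$ and $(u_1,(W')^e)$ are again interchangeable.

Start from the pairs $(u,W_0)$, where $W_0$ is the set of initial nodes and $u\in W_0$. From a stored pair $(u,W)$, follow each edge $u\xrightarrow{e}u_1$ whose action is permitted by the labels of $W$. Store $(u_1,W^e)$ if its key is new. Otherwise direct the edge to the stored pair with that key. Give $(u,W)$ the color $\kappa(W)$ and the state recorded by $u$.

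Every stored pair has the form $(u,T(h))$ with $h$ legal and $u\in T(h)$. By Step 3, at most $|S|M$ pairs are stored.

By induction on length, a run with legal history $h$ that reaches $u$ in $T$ now reaches a pair interchangeable with $(u,T(h))$. Its color is therefore $\kappa(T(h))$. Colors determine labels, so this pair permits exactly the actions permitted after $h$. The new automaton is thus a tracker for legal histories with the required colors.

**Step 5: minimization.** Merge nodes that record the same state, accept the same continuations and output the same colors along them. For $m$ nodes and $a$ letters, partition refinement does this in $O(am\log m)$ steps (Hopcroft, 1971).

The new color $\kappa(T(h))$ depends only on $U(h)$, by reducedness of $T$ and Lemma A.1(a). So do the permitted actions. Take two legal runs with the same final state and the same set $U$. They admit the same next transitions, and after any such transition they again share their final state and their set $U$. Their futures are identical, so they reach the same node after minimization. The resulting tracker is reduced. □

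### A.5 Theorem 3 and Corollary 1

*Proof of Theorem 3.* **Invariant.** After round $j$, the algorithm of Section 4 holds a reduced tracker for legal histories whose color after $h$ names $\beta_j(V(h))$. For $j=0$, this is Lemma A.2 applied to $G$.

Step 2 colors the node $u=\langle s,U\rangle$ by

$$\Big(\ell(s),\ \{(q(e),\kappa(u')):u\xrightarrow{e}u'\}\Big).$$

The edges leaving $u$ correspond to the transitions leaving $s$ whose actions are permitted by $\ell(U)$. By Lemma A.1(b), $\kappa(u')$ depends only on $U$ and $\pi e$. By (P1), the events $\pi e$ that occur depend only on $\pi s$ and $\ell(U)$. The recolored tracker is therefore reduced, and its colors determine labels.

Lemma A.2 now applies. The first components of the pooled color form $\ell(V(h))$. The union of its second components is the edge set in (1). This gives $\beta_{j+1}(V(h))$, and passing to a function of the colors preserves reducedness. By Lemma A.1(b), there are at most $M$ colors, so their integer names have polynomial length. Each round takes time $M|G|^{O(1)}$.

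**Termination.** The partition by $\beta_{j+1}$ refines the partition by $\beta_j$, and once two consecutive partitions coincide, all later ones do. The algorithm thus stops within $M$ rounds with the bisimulation classes. Every edge of $\mathcal R(G)$ is witnessed by a run, so the tracker's edges give exactly the edges of the quotient. This proves the bound $M^2|G|^{O(1)}$.

**Tables need few rounds.** Suppose $V$ and $W$ are first separated by $\beta_j$, with $j\ge2$. After exchanging them if necessary, some edge $V\xrightarrow{q}V'$ has no $q$-edge from $W$ whose endpoint matches it under $\beta_{j-1}$. Since $\beta_{j-1}(V)=\beta_{j-1}(W)$, some edge $W\xrightarrow{q}W'$ matches it under $\beta_{j-2}$. Thus $V'$ and $W'$ are first separated by $\beta_{j-1}$.

Repeating gives a path of $j$ distinct pairs, first separated at levels $j,\dots,1$. The members of each pair have equal labels and hence the same physical state. Along the path, both world sets can only shrink, so they take at most $2n-1$ joint values. Hence $j\le(2n-1)|X|$, and the total time is $M|\mathcal I|^{O(1)}$.

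**Solving the quotient.** Costs are positive, so a plan that is optimal at every information state never revisits one. It therefore uses fewer than $n|X|$ probes. That many rounds of value iteration on the quotient give $C^*$ and the optimal probes. Finally, a $k$-row DNF has $M\le|X|2^k$. □

*Proof of Corollary 1.* Add the $K$ passive queries as always-permitted actions that leave the state unchanged. The DNF is still a decision projection, $M\le|X|2^k$, and world sets still only shrink. Build the tracker, and compute $C^*$ on the quotient using only probe edges. Mark the nodes whose cost exceeds $B$.

For a fixed true world, each passive query moves the tracker along a unique edge. Thus $P_N(B)$ is the probability that a Markov chain is at a marked node after $N$ steps. The chain has at most $|S|M$ states and $K$ transitions per state, which gives the first claim.

Suppose some obstruction exists, since otherwise no data are needed. By the source paper's T5, a query set $F$ leaves cost above $B$ exactly when it fails to break some obstruction. The optimal hit rate of T6 therefore satisfies

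$$1-z_B^*=\min_\nu\ \max\{\nu(F):F\text{ leaves cost above }B\text{ in some true world}\}.$$

Form $K+1$ layers of tracker nodes. Between layers $i-1$ and $i$, either skip query $i$ at weight zero or follow it at weight $\nu_i$. The inner maximum is the weight of a longest path from an initial node to a marked node in the last layer.

This weight is at most $\theta$ exactly when there are vertex potentials that are nonnegative at the sources, increase along each edge by at least its weight, and are at most $\theta$ at the marked sinks. These constraints are linear in $\nu$, $\theta$ and the potentials. Minimizing $\theta$ gives the required program. □

### A.6 Theorem 4: encoding assignments in surviving sets

Take a formula of fixed clause width on $v$ variables. Split the variables into $b=\lceil v/g\rceil$ blocks of constant size $g$, padding the last. Let $g'$ be the least integer with $\binom{g'}{\lfloor g'/2\rfloor}\ge2^g$, so that $g'=g+O(\log g)$.

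For block $i$, encode the assignments $\alpha\in\{0,1\}^g$ by distinct sets $K_i(\alpha)$ of size $\lfloor g'/2\rfloor$ in a private universe of size $g'$. Let $W_i$ be their union. The worlds are the elements of $W_1,\dots,W_b$ and one further world $*$.

Probe $q_i$ is always safe and has unit cost. A world in $W_i$ supports observation $\alpha$ exactly when it lies in $K_i(\alpha)$. Every other world supports all $\alpha$.

Create a token for each clause and each falsifying assignment $(\alpha'_i)$ to the blocks that the clause meets. In each of those blocks, exactly the worlds of $K_i(\alpha'_i)$ accept the token. All worlds outside those blocks accept it. For fixed $g$ and clause width, the table has polynomial size.

If the formula is unsatisfiable, the agent uses each probe once. The answers $(\alpha_i)$ leave the worlds

$$\{*\}\cup\bigcup_iK_i(\alpha_i).\tag{A.4}$$

This assignment falsifies some clause, and the corresponding token is common to all survivors.

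If $(\alpha_i)$ satisfies the formula, the adversary always answers $q_i$ with $\alpha_i$. The set (A.4) then survives forever. A common token would require $K_i(\alpha_i)\subseteq K_i(\alpha_i')$ in every block of its clause. These sets have equal size, so $\alpha_i=\alpha_i'$ there, and the clause would be falsified. Hence $C^*<\infty$ exactly when the formula is unsatisfiable.

Declare the one-column DNF, which has $k\le g'b+1$ rows. Given $\varepsilon\in(0,1)$, choose $g$ so that $(2-\varepsilon)^{g'/g}<2$. This choice does not depend on the clause width. A solver running in time $(2-\varepsilon)^k|\mathcal I|^{O(1)}$ would then decide satisfiability at every fixed width with one common base below 2, contradicting SETH. □
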